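# The Cucker–Koiran–Smale Sign Problem for a Fixed Number of Terms, with Polynomially Many Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of computing the sign of a sparse polynomial, with exponents written in binary, at a rational point. Cucker, Koiran and Smale asked in 1999 whether this can be done in polynomial time. Garg, Mehta, Sohoni and Vishnoi assumed a positive answer in order to bound the cost of a pivot in their market equilibrium algorithm. The question is open already for three terms.

For every fixed number $t$ of terms, we give a positive answer outside a very small set of points. Of the exponentially many $L$-bit rationals, all but $L^{O_t(1)}$ have the following property: a single deterministic algorithm finds, in polynomial time, the sign at that point of *every* $t$-term polynomial with $L$-bit coefficients, whatever its degree. For trinomials, the exceptional inputs themselves are polynomially many, up to monomial factors. The algorithm is correct on all inputs. We do not show that the exceptional set is empty, and the exponents of our polynomial bounds depend on $t$.

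The algorithm rests on a Baker-type lower bound for sums of $t$ terms with no vanishing subsum, valid outside the exceptional set. We prove it by treating the point, the coefficients and the exponents together as one rational point, and counting those at which the sum nearly cancels.

## 1 Introduction

### 1.1 Exact comparisons with binary exponents

A polynomial $f=\sum_{i=1}^t a_ix^{n_i}$ has a short description even when its degree is huge. Its value at a rational point can have exponentially many digits, but many algorithms need only the sign of that value. Cucker, Koiran and Smale [7] computed this sign in polynomial time at integer points and asked about rational points.

The question reappeared in the computation of market equilibria. The Simplex-like algorithm of Garg, Mehta, Sohoni and Vishnoi [10] rounds all utilities to powers of a base $1+1/q$ and then makes polynomially many pivots. The ratio test in each pivot leads to the following special case.

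**Problem 1.1 ([10]).** Given positive integers $q,n_1,\dots,n_t$ in binary and signs $\sigma_i\in\{-1,1\}$, find the sign of $\sum_i\sigma_i(1+1/q)^{n_i}$ in polynomial time.

It is easy to approximate such a sum to polynomially many bits, relative to its largest term. The difficulty is that a nonzero sum might be smaller still. When the base is close to $1$, terms whose exponents differ by an exponential amount can have comparable size, and clearing denominators gives only a doubly exponentially small lower bound.

### 1.2 A shortage of algorithms

Whether the value is zero can be tested in polynomial time, by work of Lenstra [15]. For two terms, the sign is computable in polynomial time by Baker's theory of linear forms in logarithms [2]. Koiran [13] singled out three terms as an open problem. Boniface, Deng and Rojas [6] gave an algorithm for most trinomials, where the bound on the excluded fraction is roughly the reciprocal of the input length. In general the problem reduces to PosSLP, and so lies in the counting hierarchy [1].

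For one polynomial at a time, it is known how to find evaluation points at which its value is not too small [12]; see also Appendix A. Such arguments do not exclude the possibility that every base close to $1$ is hard for some polynomial, because there are far more polynomials than points.

### 1.3 Our contribution

We show that, for a fixed number of terms, almost every point is easy for all polynomials at once.

**Theorem 1.1 (Main Theorem, informal).** *Fix $t$. There is a deterministic algorithm that always returns the sign of a polynomial with at most $t$ terms at a rational point, with the following guarantees.*

1. *At all but $L^{O_t(1)}$ of the $L$-bit rationals, it runs in polynomial time on every such polynomial with $L$-bit coefficients.*
2. *It solves Problem 1.1 with at most $t$ terms in polynomial time for every $q$ outside a set that has $(\log X)^{O_t(1)}$ elements up to $X$.*
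3. *For $t=3$, it runs in polynomial time on all but $L^{O(1)}$ of the inputs whose point and coefficients have $L$ bits, counted up to monomial factors.*

The algorithm removes exact cancellations and then evaluates numerically. It does not need to know the exceptional set. The substance of the theorem is a lower bound on the value, Theorem 2.2. That bound also has a second form: if we allow $O(H^\varepsilon)$ exceptional points of height at most $H$, then only $O_{t,\varepsilon}(\log H)$ bits are lost to cancellation, which is optimal up to the constant.

These results fall short of the full question of [7] in two ways. We cannot rule out the exceptions, and we keep $t$ fixed. In particular, we make no claim about the running time of the algorithm of [10], whose comparisons have a number of terms that grows with the market.

### 1.4 Organization of the paper

Section 2 states the Diophantine results, the algorithm and its running time. Section 3 states the sharper result for trinomials. The proofs are in Section 4, and Section 5 discusses related work. Appendix A gives an elementary bound for a single polynomial with any number of terms.

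## 2 Overview of the algorithm and results

### 2.1 The model

The *height* of a reduced fraction $p/q$ is $H(p/q)=\max(|p|,|q|)$. For an integer $L\ge2$, let $\mathbb Q_L$ be the set of rationals of height at most $2^L$.

An *instance* is a pair $(\alpha,f)$, where $\alpha>1$ is rational and
$$f=\sum_{i=1}^t a_ix^{n_i}$$
has nonzero rational coefficients and integer exponents $n_1<\dots<n_t$. The points $0,\pm1$ are trivial, and all other points reduce to $\alpha>1$ through $x\mapsto-x$ and $x\mapsto1/x$.

The instance has *level* $L$ if $\alpha$ and all the $a_i$ lie in $\mathbb Q_L$. The level puts no restriction on the exponents. We write $N=2+\max_i|n_i|$. At level $L$ we have $2^{-L}\le\ln\alpha\le L$.

The *pattern* of the instance is the tuple $(\alpha,n_2-n_1,\dots,n_t-n_1)$, and $\alpha$ is the *point* of this pattern. For nonempty $I\subseteq[t]$, put
$$f_I=\sum_{i\in I}a_ix^{n_i},\qquad T_I=\max_{i\in I}|a_i\alpha^{n_i}|,\qquad T=T_{[t]}.$$
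We call $(\alpha,f_I)$ a *sub-instance* and $f_I(\alpha)$ a *subsum*. The case $I=[t]$ is included unless we say *proper*. Throughout, $\operatorname{poly}(\cdot)$ denotes a polynomial bound depending only on $t$.

### 2.2 Counting near-cancellations

If $f$ nearly vanishes at $\alpha$, so does $(1+x^m)f$ for every $m$. We therefore count only those near-cancellations that need all their terms.

**Theorem 2.1 (Counting).** *For every $t\ge2$ there is an integer $C$ such that the following holds for all integers $L,\rho\ge2$. The level-$L$ instances with $t$ terms that satisfy*
$$0<|f(\alpha)|\le2^{-\rho^CL}\,T,\qquad |f_I(\alpha)|\ge2^{-L}\,T\quad(\emptyset\ne I\subsetneq[t])\tag{2.1}$$
*have at most $2^{L/\rho}(\rho L)^C$ distinct patterns.*

Passing to a minimal small subsum then gives our main inequality.

**Theorem 2.2 (Lower Bound).** *For every $t$ there is $C$ such that, for all integers $L,\rho\ge2$, there is a set $\mathcal E(t,L,\rho)$ of at most $2^{L/\rho}(\rho L)^C$ patterns with the following property. Suppose that a level-$L$ instance with at most $t$ terms has no vanishing subsum, and that none of its sub-instances has its pattern in $\mathcal E(t,L,\rho)$. Then*
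$$|f(\alpha)|\ge2^{-\rho^CL}\max_i|a_i\alpha^{n_i}|.$$

The parameter $\rho$ trades the number of exceptions against the strength of the inequality.

- With $\rho=L$, there are $\operatorname{poly}(L)$ exceptional patterns, and the bound is $2^{-\operatorname{poly}(L)}T$.
- With $H=2^L$ and $\rho=\lceil2/\varepsilon\rceil$, where $0<\varepsilon<1$, there are $O_{t,\varepsilon}(H^\varepsilon)$ exceptional patterns, and the bound is $H^{-O_{t,\varepsilon}(1)}T$. The loss of a power of $H$ is necessary, as $x-1$ at the points $1+1/q$ shows.

To prove Theorem 2.1, we let the point, the exponents and the coefficients range over the reals, and consider the set on which the sum is tiny. The argument has two parts.

1. If such a set contains no small cube, its rational points lie on few hypersurfaces of low degree (Lemma 4.2).
2. If the exponents are well separated and no proper subsum is small, the sum cannot stay tiny along an algebraic arc of small complexity on which the pattern varies (Lemma 4.3).

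The second statement supplies the hypothesis of the first on every semialgebraic cell on which the pattern varies. We can therefore cut down the dimension until the pattern is constant on each piece. Terms with nearby exponents are merged, which reduces $t$.

### 2.3 The algorithm

**Algorithm 2.1.** Input: an instance $(\alpha,f)$.

1. While some subsum vanishes, delete its terms. If no term remains, return $0$.
2. Let $f$ now denote the remaining polynomial, and let $n$ be its largest exponent. For $P=1,2,4,\dots$, compute a rational $y$ with $|y-\alpha^{-n}f(\alpha)|\le2^{-P}$. As soon as $|y|>2^{-P}$, return the sign of $y$.

Step 1 preserves the value, and Step 2 is reached only when the value is nonzero. Hence the algorithm always halts with the correct answer.

### 2.4 Running time

**Theorem 2.3 (Polynomial Bound).** *Fix $t$. Algorithm 2.1 runs in time $\operatorname{poly}(L,\log N)$ on every level-$L$ instance with at most $t$ terms, unless some sub-instance has one of the $\operatorname{poly}(L)$ patterns in $\mathcal E(t,L,L)$. In particular, at all but $\operatorname{poly}(L)$ points of $\mathbb Q_L$, the time bound holds for all such instances.*

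Thus, even at an exceptional point, a hard polynomial must contain a translate of one of polynomially many sets of exponents. We can also choose exceptional sets that do not depend on $L$.

**Theorem 2.4 (One Exceptional Set).** *Fix $t$.*

*(a) There is a set $E$ of positive integers, with $\operatorname{poly}(\log X)$ elements up to $X$, such that Algorithm 2.1 solves Problem 1.1 in polynomial time whenever there are at most $t$ terms and $q\notin E$.*

*(b) For every $\varepsilon>0$ there is a set $E'$ of rationals, with $O(X^\varepsilon)$ elements of height at most $X$, such that Algorithm 2.1 runs in polynomial time on all instances with at most $t$ terms and $\alpha\notin E'$. Here the coefficients are arbitrary rationals, and the polynomial depends only on $t$ and $\varepsilon$.*

## 3 Trinomials

For three terms, an exceptional pattern determines the coefficients up to scaling. So we can count the hard inputs themselves. Call two instances *equivalent* if they have the same point and their polynomials differ by a factor $cx^m$ with $c\neq0$.

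**Theorem 3.1 (Trinomials).** *There is an absolute constant $C$ with the following property. For every $L\ge2$, the level-$L$ instances with three terms, no vanishing subsum and $|f(\alpha)|<2^{-L^C}T$ lie in at most $L^C$ equivalence classes. On all other level-$L$ instances with three terms, Algorithm 2.1 runs in time $\operatorname{poly}(L,\log N)$.*

## 4 Proofs

### 4.1 Tools

Fix $t$ and $L$. The number of variables and the lengths of formulas below are bounded in terms of $t$.

A semialgebraic set is *$D$-simple* if it is a Boolean combination of sign conditions on at most $D$ integer polynomials, each of degree at most $D$ and with coefficients at most $2^{DL}$ in absolute value. A map is $D$-simple if its graph is. We use three standard facts. For the first two see [3, Chapters 11 and 14], where the bit size of the output is linear in that of the input.

**(S1)** A set defined from $D$-simple sets by a first-order formula of bounded length is $\operatorname{poly}(D)$-simple.

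**(S2)** A $D$-simple set is a union of $\operatorname{poly}(D)$ cylindrical cells, each $\operatorname{poly}(D)$-simple. A cell of dimension $k$ has $k$ *free* coordinates, and projection to them is a homeomorphism onto an open subset of $\mathbb R^k$. The first coordinate that is not constant on the cell is free.

**(S3)** A nonempty $D$-simple subset of $(0,1]$ has an element that is at least $2^{-DL-2}$. Indeed, its supremum is a nonzero root of a defining polynomial, so Cauchy's bound applies.

A set is *$D$-tame* if it is defined by a first-order formula of bounded length that may use arbitrary real constants, a $D$-simple set, and the exponential function restricted to a bounded interval. The boundary of a tame set in $\mathbb R^k$ is tame and, by o-minimality, has dimension less than $k$ [8].

We need the following parametrization theorem of Binyamini, Novikov and Zak.

**Theorem 4.1 ([4, Lemma 2]).** *Let $Y\subseteq[0,1]^k$ be $D$-tame of dimension less than $k$. Let $r\ge1$ be an integer and let $0<\epsilon<1$. There are $\operatorname{poly}(D,r,\log(1/\epsilon))$ maps $\phi:(0,1)^{k-1}\to Y$ of class $C^r$, with all partial derivatives of order at most $r$ bounded by $1$, such that every point of $Y$ is within $\epsilon$ of one of their images.*

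Distances are in the maximum norm. In the terminology of [4], a $D$-tame set is restricted sub-Pfaffian of bounded format and degree $\operatorname{poly}(D)$. These bounds depend neither on the real constants nor on the interval to which the exponential is restricted; see Section 2 and the proof of Corollary 1 there. If $\dim Y<k-1$, we add dummy variables to the maps.

### 4.2 The Thin Set Lemma

**Lemma 4.2.** *For each $k\ge1$ there is an integer $c$ with the following property. Let $\rho\ge2$ be an integer. Let $W\subseteq[-2^L,2^L]^k$ be $D$-tame and contain no closed cube of radius $2^{-\rho^cL}$. Then $W\cap\mathbb Q_L^k$ is covered by the zero sets of at most $2^{kL/\rho}\operatorname{poly}(D,\rho,L)$ nonzero integer polynomials, each of degree at most $\rho^c$ and with coefficients at most $2^{\rho^cL}$ in absolute value.*

*Proof.* Put
$$d=6(12k\rho)^{k-1},\quad h=3kdL,\quad b=\lceil L/\rho\rceil,\quad \nu=12kd\rho,\quad M=(d+1)^k.$$
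Then $b\nu\ge4h$, $\;6\nu^{k-1}\le M\le2^{kd}$, and $2kd\le h$. Choose $c$ large enough that $\rho^cL\ge6h$ for all $\rho\ge2$.

Apply $z\mapsto(z+2^L)/2^{L+1}$ to each coordinate. This sends $W$ to a set $W'\subseteq[0,1]^k$, and sends $\mathbb Q_L$ to rationals with denominator at most $2^{3L}$. The set $W'$ contains no cube of radius $2^{-6h}$. So each of its points is within $2^{-6h}$ of its boundary $Y$.

*Polynomial charts.* Apply Theorem 4.1 to $Y$ with $r=6h$ and $\epsilon=2^{-6h}$. Cut the domain of each map into $(k2^b)^{k-1}$ cubes of radius $\sigma=2^{-b}/(2k)$. On each cube, take the Taylor polynomial of degree less than $r$ at the center, and rescale it to a polynomial map $\psi:[-1,1]^{k-1}\to\mathbb R^k$. The Taylor error is at most $(k\sigma)^r\le2^{-6h}$.

We obtain at most $2^{kL/\rho}\operatorname{poly}(D,\rho,L)$ maps $\psi$. Every point of $W'$ is within $3\cdot2^{-6h}\le2^{-5h}$ of one of their images.

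For a polynomial $g=\sum_\beta g_\beta w^\beta$, let $\|g\|=\sum_\beta|g_\beta|2^{b|\beta|}$. This norm is submultiplicative. Each coordinate of $\psi$ has norm at most $\sum_j(k\sigma2^b)^j\le2$.

*One polynomial for each chart.* Fix $\psi$. If $Q$ has degree at most $d$ in each of its $k$ variables and coefficients at most $2^h$ in absolute value, then
$$\|Q\circ\psi\|\le M2^h2^{kd}\le2^{2h}.\tag{4.1}$$
More than $2^{hM}$ such polynomials have all their coefficients in $\{0,\dots,2^h\}$.

Divide $[-2^{2h},2^{2h}]$ into $2^{6h}$ intervals of length at most $2^{-3h}$. For each of these polynomials $Q$, record which intervals contain the coefficients of $Q\circ\psi$ of total degree less than $\nu$. There are at most $\nu^{k-1}\le M/6$ such coefficients, hence at most $2^{hM}$ records. So two of the polynomials have the same record. Let $Q\ne0$ now denote their difference. Using (4.1) for the terms of degree at least $\nu$, we get
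$$|Q(\psi(w))|\le M2^{-3h}+2^{2h}2^{-b\nu}\le2\cdot2^{-2h}\qquad(w\in[-1,1]^{k-1}).$$

On $[-2,2]^k$, the polynomial $Q$ has Lipschitz constant at most $kd\,2^{2h}\le2^{3h}$. So if $z\in W'$ is within $2^{-5h}$ of the image of $\psi$, then
$$|Q(z)|\le3\cdot2^{-2h}<2^{-h}.$$
If $z$ comes from $\mathbb Q_L^k$, then $Q(z)$ is a rational with denominator at most $2^{3Lkd}=2^h$. Hence $Q(z)=0$.

Finally, undo the affine map and clear denominators. The resulting polynomials have degree at most $kd$ and coefficients at most $2^{O(h)}$. This gives the stated bounds for large enough $c$. ∎

### 4.3 The Curve Lemma

Let $t\ge2$. Give $\mathbb R^{2t}$ the coordinates $(x,n_2,\dots,n_t,a_1,\dots,a_t)$, in this order. Put $n_1=0$ and $u_i=a_ix^{n_i}$. For $G\ge1$, let $Z_G$ be the set of points that satisfy the following conditions.

- **(Z1)** All coordinates lie in $[-2^L,2^L]$, $x>1$, and $\ln x\ge2^{-L}$.
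- **(Z2)** $|u_i|\le2^L$ for all $i$, and $|\sum_{i\in I}u_i|\ge2^{-L}$ for $\emptyset\ne I\subsetneq[t]$.
- **(Z3)** $|n_i-n_j|\ge G$ for $i\ne j$.
- **(Z4)** $|\sum_iu_i|\le2^{-GL}$.

The set $Z_G$ is tame, and $G$ and $L$ enter its definition only through real constants.

**Lemma 4.3.** *There is $c=c(t)$ with the following property. Let $D\ge2$, let $J$ be a nonempty open interval, and let $\gamma=(x,n,a):J\to\mathbb R^{2t}$ be a $D$-simple map of a variable $s$. Assume that either*

*(A) $x(s)=s$, or*

*(B) $x$ is constant and $n_i(s)=s$ for some $i$.*

*If $G\ge D^c$, then $\gamma(J)$ is not contained in $Z_G$.*

*Proof.* Suppose that $\gamma(J)\subseteq Z_G$. By (Z2), no $a_i$ vanishes on $J$. Choose an open subinterval $J_0$ on which $\gamma$ is analytic. There, the coordinates of $\gamma$ generate a finite extension $\mathbb K$ of $\mathbb R(s)$, which is closed under differentiation.

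For a real constant $\kappa$, put
$$\lambda=\ln x+\kappa,\qquad v_i=a_ie^{n_i\lambda}.$$
Thus $v_i=u_i$ when $\kappa=0$. We have $v_i^{(j)}=R_{ij}(s,\lambda(s))\,v_i$, where $R_{i0}=1$ and
$$R_{i,j+1}=\partial_sR_{ij}+\frac{x'}x\,\partial_\ell R_{ij}+\Big(\frac{a_i'}{a_i}+\frac{n_ix'}x+n_i'\ell\Big)R_{ij}.$$
Each $R_{ij}(s,\ell)$ is a polynomial in $\ell$ of degree at most $j$, and does not depend on $\kappa$.

Partition $[t]$ into *blocks*. In case (A), the blocks are singletons. In case (B), $i$ and $j$ share a block when $n_i-n_j$ is constant on $J_0$. In both cases there are at least two blocks.

Choose $B\subseteq[t]$ so that, in each block, the $a_i$ with $i\in B$ form a basis of the real span of all the $a_i$ of that block. For every $\kappa$, each $v_j$ is then a real linear combination of the $v_i$ with $i\in B$ from its own block.

**Step 1: linear independence.** We claim that the $v_i$, $i\in B$, are linearly independent over $\mathbb R$, for $\kappa=0$ in case (A) and whenever $\lambda\ne0$ in case (B).

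We use a classical observation. Let $\mathbb F\supseteq\mathbb R$ be a field of meromorphic functions on $J_0$ that is closed under differentiation. Suppose that nonzero functions $w_i$ satisfy $w_i'/w_i\in\mathbb F$, and that $w_i/w_j\notin\mathbb F$ for $i\ne j$. Then the $w_i$ are linearly independent over $\mathbb F$. To see this, take a shortest relation $\sum z_i=0$ with $0\ne z_i\in\mathbb Fw_i$. Differentiate it and subtract $z_1'/z_1$ times the original relation. Minimality forces $z_i'/z_i=z_1'/z_1$ for all $i$. So $z_i/z_1$ is constant, a contradiction.

In case (B), take $\mathbb F=\mathbb K$. The exponential of a nonconstant algebraic function is transcendental. Hence $v_i/v_j\in\mathbb K$ exactly when $i$ and $j$ share a block. A linear relation therefore splits into relations within the blocks, and these are trivial by the choice of $B$.

In case (A), take $\mathbb F=\mathbb K(\ln s)$, and recall that $\ln s$ is transcendental over $\mathbb K$. Suppose that $u_i/u_j\in\mathbb F$, and put $\mu=n_i-n_j$. Then $s^\mu\in\mathbb F$. The logarithmic derivative of a nonzero element of $\mathbb F$ has degree at most zero as a rational function of $\ln s$. That of $s^\mu$ is $\mu/s+\mu'\ln s$. So $\mu$ is constant.

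Grouping terms whose ratios lie in $\mathbb F$, we see that a nontrivial linear relation would give one of the form
$$\sum_{i\in I}c_i\,a_i(s)\,s^{\mu_i}=0,\tag{4.2}$$
with $I\neq\emptyset$, constants $c_i\ne0$, and real constants $\mu_i$. By (Z3), the $\mu_i$ are pairwise at least $G$ apart.

By (S1), each $a_i$ satisfies a nonzero polynomial equation in $(s,a_i)$ of degree at most some $D_1=\operatorname{poly}(D)$. Continue (4.2) analytically to a small interval $(0,\epsilon)$, avoiding the finitely many singularities. There each $a_i$ has a Puiseux expansion. Its leading exponent $e_i$ satisfies $|e_i|\le D_1$, because two monomials of its equation must have the same order at $0$. If $G>2D_1$, the numbers $e_i+\mu_i$ are distinct. One term of (4.2) then dominates as $s\to0$, which is impossible. This proves the claim.

**Step 2: a bound on the order of vanishing that does not depend on $D$.** The Wronskian of $(v_i)_{i\in B}$ equals $R(s,\lambda(s))\prod_{i\in B}v_i$, where
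$$R=\det(R_{ij})_{i\in B,\ 0\le j<|B|}\in\mathbb K[\ell],\qquad\deg_\ell R\le\tbinom t2.$$
Linearly independent analytic functions have a nonzero Wronskian. So Step 1 gives $R\ne0$. In case (B), it also gives $R(\cdot,\ell)\not\equiv0$ for every real $\ell\ne0$.

After shrinking $J_0$, write
$$R=R_*(s)\prod_p(\ell-\theta_p(s)),$$
where $R_*$ is analytic and has no zero, and the $\theta_p$ are complex-valued analytic algebraic functions. Choose $s_0\in J_0$ such that $\theta_p'\ne x'/x$ at $s_0$ for each $p$ for which $\theta_p'=x'/x$ is not an identity.

In case (A) this is never an identity, since $\ln s$ is not algebraic. In case (B) it is an identity only if $\theta_p$ is constant, and that constant cannot be a nonzero real number. So, for *every* $\kappa$ with $\lambda(s_0)\ne0$, each factor $\lambda-\theta_p$ vanishes at $s_0$ to order at most one.

For every such $\kappa$, the Wronskian thus has order at most $\binom t2$ at $s_0$. It follows that the $v_i$, $i\in B$, are linearly independent, and that each nontrivial linear combination of them has order less than
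$$m=t+\tbinom t2$$
at $s_0$. Indeed, replacing one of the $v_i$ by a combination of order at least $m$ would show that the Wronskian has order at least $m-(t-1)$.

Now define
$$F_j(s,\ell,y)=\sum_{i=1}^ty_iR_{ij}(s,\ell).$$
Let $\Omega$ be the compact set of $(\ell,y)$ such that $2^{-L}\le\ell\le L$ and $y$ satisfies the inequalities (Z2) in place of $u$. We claim that
$$\max_{0\le j<m}|F_j(s_0,\ell,y)|>0\qquad\text{for all }(\ell,y)\in\Omega.\tag{4.3}$$
If this fails at $(\ell,y)$, choose $\kappa$ with $\lambda(s_0)=\ell$. The function $\sum_iy_iv_i/v_i(s_0)$ has order at least $m$ at $s_0$, so it is identically zero. By the independence of $(v_i)_{i\in B}$, its part in each block is zero. Evaluating one such part at $s_0$ gives a vanishing proper subsum of $y$, contrary to (Z2).

**Step 3: making (4.3) quantitative.** Each $F_j$ is a fixed rational expression in $\ell$, $y$ and the derivatives of $\gamma$ of order at most $j$. Let $\Theta$ be the set of $\tau\in(0,1]$ for which there is an interval $[s_1,s_1+\tau]\subset J$, near which $\gamma$ is of class $C^m$, such that
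$$\max_{j<m}|F_j|\ge\tau\quad\text{and}\quad|F_m|\le1/\tau\qquad\text{on }[s_1,s_1+\tau]\times\Omega.$$
By (4.3) and compactness, $\Theta$ is nonempty. Since $m$ depends only on $t$, the set $\Theta$ is defined from $\gamma$ and $\Omega$ by a formula of bounded length. By (S1) and (S3), it contains some $\tau\ge2^{-\operatorname{poly}(D)L}$. Fix this $\tau$ and a corresponding $s_1$.

Let $\varphi(s)=\sum_iu_i(s)$. On $[s_1,s_1+\tau]$ we have $\varphi^{(j)}=F_j(s,\ln x,u)$ and $(\ln x,u)\in\Omega$. Let $0<\sigma\le\tau$. By Taylor's theorem, $\varphi(s_1+\sigma w)$ differs on $0\le w\le1$ by at most $\sigma^m/\tau$ from a polynomial in $w$ of degree less than $m$. This polynomial has a coefficient of absolute value at least $\tau\sigma^{m-1}/m!$. By equivalence of norms, its maximum absolute value on $[0,1]$ is at least $2\eta\tau\sigma^{m-1}$, where $\eta\in(0,1]$ depends only on $m$.

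Taking $\sigma=\eta\tau^2$ gives
$$\sup_J|\varphi|\ge\eta\tau\sigma^{m-1}=\eta^m\tau^{2m-1}\ge2^{-\operatorname{poly}(D)L}.$$
This bound does not involve $G$, so it contradicts (Z4) when $c$ is large enough. ∎

### 4.4 The Counting Theorem

We first treat well-separated exponents. By the pattern of a point of $\mathbb R^{2t}$ we mean $(x,n_2,\dots,n_t)$.

**Lemma 4.4.** *There is an integer $C_0=C_0(t)$ such that, for all integers $L,\rho\ge2$ and for $G=\rho^{C_0}$, the points of $Z_G\cap\mathbb Q_L^{2t}$ have at most $2^{C_0L/\rho}(\rho L)^{C_0}$ distinct patterns.*

*Proof.* We show by induction on $k$ that there is a constant $c_k$ with the following property. If $D\ge\rho$, if $V\subseteq\mathbb R^{2t}$ is $D$-simple of dimension at most $k$, and if $G\ge D^{c_k}$, then the points of $V\cap Z_G\cap\mathbb Q_L^{2t}$ have at most $2^{c_kL/\rho}(DL)^{c_k}$ patterns. The lemma is the case $V=\mathbb R^{2t}$, $D=\rho$.

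Decompose $V$ into cells by (S2). A cell on which the pattern is constant contributes at most one pattern. This settles $k=0$.

Let $\Gamma$ be any other cell. Its first nonconstant coordinate, which we call $s$, is $x$ or one of the $n_i$, and it is free. Let $\pi$ be the projection to the free coordinates of $\Gamma$, and put $W=\pi(\Gamma\cap Z_G)$. This set is $\operatorname{poly}(D)$-tame, uniformly in $G$.

Let $\delta=2^{-\rho^cL}$, with $c$ given by Lemma 4.2 in dimension $\dim\Gamma$. Suppose that $W$ contains a closed cube of radius $\delta$. Then it contains a nondegenerate segment parallel to the $s$-axis whose endpoints have coordinates in $\delta\mathbb Z$. Since $\pi$ is injective on $\Gamma$, the interior of this segment lifts to a map $\gamma$ with values in $\Gamma\cap Z_G$. By (S1), $\gamma$ is $\operatorname{poly}(D)$-simple. It is of type (A) if $s=x$, and of type (B) otherwise. For large $c_k$, this contradicts Lemma 4.3.

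So Lemma 4.2 applies to $W$. It covers $\Gamma\cap Z_G\cap\mathbb Q_L^{2t}$ by at most $2^{kL/\rho}\operatorname{poly}(D,L)$ sets of the form $\Gamma\cap\{Q\circ\pi=0\}$ with $Q\ne0$. Each of them is $\operatorname{poly}(D)$-simple and has dimension less than $k$. None of these bounds depends on $G$. We may therefore take $c_k$ large enough to apply the induction hypothesis to all these sets. Summing over the sets and the cells completes the induction. ∎

*Proof of Theorem 2.1.* We use induction on $t$ and choose $C$ at the end. Consider an instance satisfying (2.1), and divide $f$ by $x^{n_1}$ so that $n_1=0$. From $2^{-L}T\le|a_1|\le T$ we get
$$2^{-L}\le T\le2^{2L}.$$
Hence $\alpha^{n_i}\le2^{3L}$. Since $\ln\alpha\ge2^{-L}$, this gives $0\le n_i\le2^{3L}$.

Apply Lemma 4.4 with $3L$ and $3C_0\rho$ in place of $L$ and $\rho$, so that $G=(3C_0\rho)^{C_0}$. There are two cases.

*All gaps between exponents are at least $G$.* If $\rho^C\ge3G+2$, the instance satisfies (Z1)–(Z4) with $3L$ in place of $L$. So these instances have at most $2^{L/\rho}\operatorname{poly}(\rho,L)$ patterns.

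*Some gap $g=n_{i+1}-n_i$ is less than $G$.* Replace the two terms by $a'x^{n_i}$, where $a'=a_i+a_{i+1}\alpha^g$. This does not change the value at $\alpha$. By (2.1), $a'\ne0$. Also $a'\in\mathbb Q_{L'}$, where $L'=(G+2)L$.

If $t=2$, then $|f(\alpha)|=|a'|\ge2^{-L'}$. For large $C$ this contradicts (2.1), so this case does not occur.

If $t>2$, the new instance has $t-1$ terms and level $L'$. Its largest term $T'$ satisfies $2^{-L}T\le T'\le2T$, and its proper subsums are proper subsums of the old instance. For large $C$, it therefore satisfies the hypotheses of the theorem for $t-1$ terms, with parameters $L'$ and $\rho'=(G+2)\rho$. Since $L'/\rho'=L/\rho$, there are at most $2^{L/\rho}\operatorname{poly}(\rho,L)$ possibilities for its pattern. The old pattern is determined by the new one together with $i$ and $g$, for which there are at most $tG$ choices.

Each requirement on $C$ has the form $\rho^C\ge\operatorname{poly}(\rho)$ or $(\rho L)^C\ge\operatorname{poly}(\rho,L)$. Since $\rho\ge2$, a single $C=C(t)$ meets them all. ∎

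### 4.5 The Lower Bound Theorem

*Proof of Theorem 2.2.* Let $C_k$ be the constant of Theorem 2.1 for $k$ terms. Put $g_1=1$ and, for $2\le k\le t$,
$$L_k=3g_{k-1}L,\qquad\rho_k=3g_{k-1}\rho,\qquad g_k=3g_{k-1}\rho_k^{C_k}.$$
Then $g_k=\operatorname{poly}(\rho)$, $\;L_k/\rho_k=L/\rho$, and $\rho_k^{C_k}L_k=g_kL$. Let $\mathcal E(t,L,\rho)$ consist of the patterns counted by Theorem 2.1 for $k$ terms with parameters $L_k,\rho_k$, over all $2\le k\le t$. It has at most $2^{L/\rho}\operatorname{poly}(\rho,L)$ elements.

For an instance as in the theorem, we show by induction on $k=|I|$ that
$$|f_I(\alpha)|>2^{-g_kL}T_I.$$
This is clear for $k=1$. Suppose that it fails for some $I$ of size $k\ge2$, and put $\epsilon=2^{-g_{k-1}L}$.

Fix an index in $I$ at which $T_I$ is attained. For every other $i\in I$, the induction hypothesis gives
$$|a_i\alpha^{n_i}|\ge|f_{I\setminus\{i\}}(\alpha)|-|f_I(\alpha)|\ge(\epsilon-\epsilon^2)T_I\ge\epsilon^2T_I.\tag{4.4}$$
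So every nonempty $I'\subsetneq I$ satisfies
$$|f_{I'}(\alpha)|\ge\epsilon T_{I'}\ge\epsilon^3T_I=2^{-L_k}T_I.$$
Since $f_I(\alpha)\ne0$, the sub-instance $(\alpha,f_I)$ satisfies (2.1) with parameters $L_k,\rho_k$. Its pattern is thus in $\mathcal E(t,L,\rho)$, a contradiction. ∎

### 4.6 The Polynomial Bound Theorem

*Proof of Theorem 2.3.* Step 1 makes at most $t2^t$ zero tests. Each takes polynomial time, because all rational roots of a sparse polynomial can be found in polynomial time [15].

In Step 2, each power of $1/\alpha$ is obtained by $O(\log N)$ multiplications of numbers in $[0,1]$. A multiplication at most doubles the current error and adds one rounding error. So it is enough to work with $P+O_t(L+\log N)$ bits, and one round takes time $\operatorname{poly}(P,L,\log N)$.

The loop stops once $2^{1-P}<|\alpha^{-n}f(\alpha)|$. The instance left after Step 1 is a sub-instance of the input and has no vanishing subsum. Its largest term is at least $2^{-L}\alpha^n$. Theorem 2.2 with $\rho=L$ now shows that the loop stops at some $P=\operatorname{poly}(L)$. ∎

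### 4.7 The One Exceptional Set Theorem

*Proof of Theorem 2.4.* Let $E_L$ be the set of points of the patterns in $\mathcal E(t,L,L)$. Choose $C$ so that $|E_L|\le L^C$ for all $L\ge2$.

(a) After equal exponents are collected, an input to Problem 1.1 has level $L(q)=\lceil\log_2(q+t+2)\rceil$. Put
$$E=\{q:1+1/q\in E_{L(q)}\}.$$
This set has at most $\sum_{L\le L(X)}L^C=\operatorname{poly}(\log X)$ elements up to $X$. Outside it, Theorem 2.3 applies.

(b) We first use the usual gap argument, as in [7], to show that the algorithm always runs in time $\operatorname{poly}(H,L,\log N)$, where $H=H(\alpha)$. After Step 1, write
$$\alpha^{-n}f(\alpha)=\sum_jb_j\alpha^{-e_j},\qquad0=e_1<e_2<\cdots.$$
The sum $S_j$ of the first $j$ terms is nonzero, so $|S_j|\ge2^{-tL}H^{-e_j}$. Let $k$ be the first index for which the sum of the later terms is at most $|S_k|/2$ in absolute value. The last index has this property.

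Since $\ln\alpha\ge1/H$, for $j<k$ we have
$$t2^L\exp(-e_{j+1}/H)>2^{-tL-1}H^{-e_j}.$$
So $e_{j+1}\le H^2(e_j+O_t(L))$, and hence $e_k=O_t(LH^{2t})$. It follows that
$$|\alpha^{-n}f(\alpha)|\ge|S_k|/2\ge2^{-\operatorname{poly}(H,L)},$$
which gives the claimed time bound.

Now put $\eta=\varepsilon/(C+1)$ and
$$E'=\{\alpha:\alpha\in E_L\text{ for some }L\le H(\alpha)^\eta\}.$$
At most $\sum_{L\le X^\eta}L^C\le X^\varepsilon$ elements of $E'$ have height at most $X$.

Consider an instance with $\alpha\notin E'$, and let $L$ be its least level. If $L\le H^\eta$, then $\alpha\notin E_L$ and Theorem 2.3 applies. Otherwise $H<L^{1/\eta}$, and the bound just proved is polynomial in $L$ and $\log N$. ∎

### 4.8 The Trinomials Theorem

*Proof of Theorem 3.1.* We use the following case of the Baker–Wüstholz theorem [2]. For positive rationals $r,\alpha$ and an integer $n$ with $r\alpha^n\ne1$,
$$\ln|r\alpha^n-1|\ge-c_0\ln(2H(r))\,\ln(2H(\alpha))\,\ln(|n|+2),$$
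where $c_0$ is an absolute constant.

Consider a level-$L$ instance with two terms and nonzero value. If the terms have the same sign, or differ in size by a factor of at least $2$, then $|f(\alpha)|\ge T/2$. Otherwise the exponents differ by at most $(2L+1)2^L$, and we apply the inequality above. So there is an absolute integer $c\geq1$ such that every level-$L$ instance with at most two terms satisfies
$$f(\alpha)=0\quad\text{or}\quad|f(\alpha)|\ge2^{-L^c}T.\tag{4.5}$$

Call an instance *bad* if it is as in the first assertion of the theorem, and normalize it so that $n_1=0$. Using (4.5), the argument of (4.4) shows that each term of a bad instance is at least $2^{-2L^c}T$ in absolute value, and each proper subsum is at least $2^{-3L^c}T$. For large $C$, Theorem 2.1, with both parameters equal to $3L^c$, leaves $\operatorname{poly}(L)$ possible patterns. The bound on the first term also gives $T\le2^{2L^c+L}$.

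Suppose that two bad instances have the same pattern, and that their coefficient vectors $a,\tilde a\in\mathbb Q^3$ are not proportional. Put $w=(1,\alpha^{n_2},\alpha^{n_3})$ and $z=a\times\tilde a\ne0$. Then $z\in\mathbb Q_{5L}^3$, and
$$z\times w=\langle a,w\rangle\,\tilde a-\langle\tilde a,w\rangle\,a.$$
Each entry on the right is at most $2^{-L^C+2L^c+2L+1}$ in absolute value. Each entry on the left is a sum of at most two terms of level $5L$. By (4.5), it is either zero or at least $2^{-(5L)^c-5L}$ in absolute value.

For large $C$, this forces $z\times w=0$. Then $w$ is parallel to $z$, so $f(\alpha)=\langle a,w\rangle=0$, a contradiction. Each pattern therefore carries at most one class of bad instances, and the first assertion follows.

For the second assertion, note that if a subsum vanishes, then Step 1 leaves at most one term. Otherwise $|f(\alpha)|\ge2^{-L^C}T$. In both cases the analysis of Section 4.6 applies. ∎

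## 5 Comparison with Related Work

The closest algorithmic result is that of Boniface, Deng and Rojas [6], which uses hypergeometric series and is specific to trinomials. Its guarantee excludes a fraction of the inputs that is bounded by an inverse polynomial. Theorem 3.1 excludes only a polynomial *number* of classes at each level, and Theorem 2.3 covers any fixed number of terms. Jindal and Sagraloff [12] allow any number of terms, but their evaluation point is chosen after the polynomial is known.

On the Diophantine side, Baker's method treats two terms with no exceptions. The subspace theorem bounds longer sums of $S$-units from below [9], with constants that depend on the set of primes $S$. That dependence matters here, since the point is part of the input.

The closest work in method is that of Habegger [11]. He counts rational points of height at most $H$ that lie near a set definable in a polynomially bounded o-minimal structure, and away from its algebraic locus, with a bound $O(H^\varepsilon)$. He deduces polynomial lower bounds for nonzero sums of $p$-th roots of unity with fixed coefficients, for all but $O(H^\varepsilon)$ primes $p\le H$. We owe to that paper the idea of using point counting to bound a sum from below outside a sparse set of parameters. In our setting the coefficients and the base vary, so the zero set is covered by lines. We also need a count that is polylogarithmic in $H$.

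The scheme of covering by hypersurfaces and inducting on dimension is due to Bombieri and Pila [5] and to Pila and Wilkie [16]. The pigeonhole construction in Lemma 4.2 follows an idea of Wilkie that is also used in [11]. The polynomial number of charts comes from the proof of Wilkie's conjecture in [4]. Wronskians are a familiar tool for sparse polynomials; see for example [14].

The main new ingredient is Lemma 4.3. Its bound on the order of vanishing is independent of the degree of the arc and of the value assigned to the logarithm. This makes the lower bound along the arc a semialgebraic statement in a bounded number of variables. Applying the parametrization to the boundary of the set of near-zeros then lets us choose the threshold $G$ after all the complexity bounds are fixed.

It remains open whether the sets $\mathcal E(t,L,L)$ can be taken empty, and whether the dependence on $t$ can be made polynomial.

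## A One Polynomial with Many Terms

If the exceptional points may depend on the polynomial, an elementary argument handles any number of terms. The following lemma is in the spirit of the multipoint evaluation of [12].

**Lemma A.1.** *Let $f$ have $t$ terms, with coefficients in $\mathbb Q_L$ and largest exponent $n_t$. At most $t-1$ points $\alpha>1$ in $\mathbb Q_L$ satisfy $|f(\alpha)|\le2^{-3t^2L}\alpha^{n_t}$.*

*Proof.* We may assume that $n_1=0$. Suppose that $\alpha_1<\dots<\alpha_t$ are such points. Put $\Pi=\prod_j\alpha_j^{n_j}$ and $\Delta=\det(\alpha_j^{n_i})_{j,i}$.

The determinant $\Delta$ is the product of $\prod_{i<j}(\alpha_j-\alpha_i)$ and a Schur polynomial. The latter has nonnegative integer coefficients and contains the monomial $\prod_j\alpha_j^{n_j-j+1}$. Since $\alpha_j-\alpha_i\ge2^{-2L}$ for $i<j$ and $\alpha_j\le2^L$, we get
$$\Delta\ge2^{-3L\binom t2}\Pi.$$

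Replacing the last column by $(f(\alpha_j))_j$ multiplies the determinant by $a_t$. By the rearrangement inequality, each of the $t!$ terms of the new determinant is at most $2^{-3t^2L}\Pi$ in absolute value. Hence $2^{-L-3L\binom t2}\le t!\,2^{-3t^2L}$, which is false. ∎

At every other point $\alpha>1$ of $\mathbb Q_L$, Step 2 of Algorithm 2.1 alone finds the sign of this $f$ in time polynomial in $t$, $L$ and $\log N$.
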